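\documentclass{llncs}
\usepackage{amsmath,amssymb,enumitem}
\newcommand{\Z}{\mathbb Z}
\newcommand{\R}{\mathbb R}

\begin{document}

\title{The Integer Points Visited by Circuit Walks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Borgwardt and Viss showed that circuit walks in an integral polyhedron with a totally unimodular constraint matrix stop only at integer points. We show that this result is best possible in three settings by determining exactly where the walks stop. If such a polyhedron is not a product and one of its constraints has width one, then every integer point lies on a reversible circuit walk. In a transportation polytope with integer margins and at least three rows and three columns, circuit walks visit every integer point of the boundary, once forced flow is subtracted and a common divisor is removed. After removal of a common divisor, the same holds for $m\times n$ dual transportation polyhedra with integer costs that are not cones, where $m,n\ge2$ and $m+n\ge5$. Finally, we give examples showing that width two or two rows do not suffice for the first two results, and that reaching a point can require exponentially many steps or an irreversible step.
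\end{abstract}

\section{Introduction}

Circuit walks relax the edge walks of the simplex method and describe the iterates of many augmentation algorithms. Most work on them concerns their length. There are bounds for transportation polytopes and their duals \cite{bdfm,bfh}, hardness results for shortest walks \cite{bgkls}, and a strongly polynomial bound on the circuit diameter \cite{natura}. Borgwardt and Viss \cite{bv} asked instead where a circuit walk can stop. We continue this study.

We use the notation of \cite{bv}. Let $P=\{x\in\R^n: Ax=b,\ Bx\le d\}$ be a nonempty pointed rational polyhedron. Its \emph{circuits} are the nonzero $g\in\ker(A)$, scaled to coprime integer entries, for which $Bg$ has inclusion-minimal support. A \emph{step} from $x\in P$ leads to $x+\alpha g$, where $g$ is a circuit and the \emph{length} $\alpha>0$ is the largest number with $x+\alpha g\in P$. The step is \emph{reversible} if the move back to $x$ is also a step. A point is \emph{reachable} from $x$ if a possibly empty sequence of steps leads to it.

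\begin{definition}[Visited Point]
A \textbf{circuit walk} is a sequence of steps from a vertex to a vertex. It is \textbf{reversible} if all of its steps are. A point is \textbf{visited} if some circuit walk starts or stops there, at its end or between two steps.
\end{definition}

Some vertex is reachable from every point, since a step within the minimal face of a point leads to a face of lower dimension. So the visited points are exactly those reachable from a vertex. When $\dim P\ge1$, they lie on the (relative) boundary of $P$.

In the hierarchy of \cite{bv}, an integral polyhedron is \emph{ICW} if all visited points are integral, and \emph{VCW} if all of them are vertices. Theorem~3 of \cite{bv} states that an integral polyhedron with totally unimodular (TU) matrix $\binom AB$ is ICW. Theorem~4 of \cite{bv} gives a transportation polytope that is not VCW. Thus the visited set of a TU polyhedron lies somewhere between its vertices and its integer boundary points. The gap is large: for a fixed matrix, the number of vertices is bounded, while the number of integer boundary points is not. Since a walk cannot choose its step lengths, one might expect it to miss most integer points. We show that in several basic classes the upper estimate is the exact answer.

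The closest earlier results allow moves that are not maximal. With such moves, circuits connect all integer points of a TU polyhedron \cite[Corollary~7]{bv2}. For transportation polytopes this is a standard fact about Markov bases \cite{ds}. These arguments stop each move at a chosen length, so they do not produce circuit walks. Maximal steps do appear in the classical decanting puzzles \cite{tweedie}, whose states form a transportation polytope with two rows. From them we take the idea of running the Euclidean algorithm by repeatedly filling and emptying a small vessel. We know of no earlier exact description of the visited set for the classes treated here.

\subsection*{Outline}

We state our results in Section~\ref{sec:results}. Theorem~\ref{thm:binary}, on general TU polyhedra, is proved in Section~\ref{sec:binary}. We apply it to slices of transportation polytopes in Section~\ref{sec:primal} and of dual transportation polyhedra in Section~\ref{sec:dual}. Section~\ref{sec:limits} contains the examples.

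\section{Results}\label{sec:results}

\subsection{TU Polyhedra with a Constraint of Width One}

The \emph{width} of a row $B_e$ is $\sup_P B_ex-\inf_P B_ex$. Let $L$ be the linear space parallel to the affine hull of $P$. We call the representation of $P$ \emph{connected} if there is no decomposition $L=L_1\oplus L_2$ into nonzero subspaces such that each row of $B$ vanishes on $L_1$ or on $L_2$. Such a decomposition makes $P$ affinely isomorphic to a product of two polyhedra of positive dimension. So if $P$ is not such a product, each of its representations is connected.

\begin{theorem}\label{thm:binary}
Let $P=\{x\in\R^n:Ax=b,\ Bx\le d\}$ be a pointed polyhedron with $\binom AB$ totally unimodular and $b,d$ integral. Suppose that the representation is connected and that some row of $B$ has width one. Then any two integer points of $P$ are joined by a sequence of reversible steps. In particular, every integer point of $P$ is visited by a reversible circuit walk.
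\end{theorem}

For example, in an integral network flow polytope that is not a product, a single unit-capacity arc with non-constant flow makes every integer flow visited. The other capacities may be arbitrarily large. The rectangle $[0,1]\times[0,2]$ shows that connectedness cannot be omitted.

\subsection{Transportation Polytopes and Their Duals}

Without a constraint of width one, a walk has to produce steps of length one by itself. We show that it can do so in two classical families, each taken in its standard representation.

Let $u\in\Z^m$ and $v\in\Z^n$ be positive vectors with common sum $T$. The \emph{transportation polytope} $P(u,v)$ consists of all \emph{tables} with these \emph{margins}, that is, all nonnegative $m\times n$ matrices with row sums $u$ and column sums $v$. We call it \emph{normalized} if
\[
u_i+v_j\le T\ \text{ for all } i,j\qquad\text{and}\qquad \gcd(u_1,\dots,u_m,v_1,\dots,v_n)=1 .
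\]
For $m,n\ge2$, every transportation polytope can be normalized. First subtract from each variable $x_{ij}$ its minimum $\max\{0,u_i+v_j-T\}$. The new margins are positive because no variable is constant. Then divide by their greatest common divisor. This translation and scaling preserve circuit walks.

\begin{theorem}\label{thm:primal}
Let $m,n\ge3$ and let $P(u,v)$ be normalized. A table is visited if and only if it is integral and has a zero entry.
\end{theorem}

These tables are precisely the integer boundary points. As an illustration, fix $m=n\ge3$. If all margins equal $N$, the normalized polytope is the Birkhoff polytope, and only $n!$ points are visited. If one supply and one demand are raised to $N+1$, the number of visited points becomes $\Theta(N^{(n-1)^2-1})$.

Theorem~\ref{thm:primal} also turns the example in \cite[Theorem~4]{bv} into a classification.

\begin{corollary}\label{cor:vcw}
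A normalized transportation polytope with $m,n\ge3$ is VCW if and only if at most one $u_i$ exceeds $1$ or at most one $v_j$ exceeds $1$.
\end{corollary}

For $c\in\Z^{m\times n}$, the \emph{dual transportation polyhedron} is
\[
D(c)=\{(p,q)\in\R^m\times\R^n:\ p_1=0,\ \ p_i+q_j\le c_{ij}\text{ for all }i,j\}.
\]
The \emph{slack matrix} of a point has entries $s_{ij}=c_{ij}-p_i-q_j$. Let $\gamma$ be the greatest common divisor of all numbers $c_{ij}+c_{kl}-c_{il}-c_{kj}$. Then $\gamma=0$ exactly when $D(c)$ is a translated cone, in which case only its apex is visited.

\begin{theorem}\label{thm:dual}
Let $m,n\ge2$, $m+n\ge5$ and $\gamma\ne0$. A point of $D(c)$ is visited if and only if its slack matrix has a zero entry and all its entries are integer multiples of $\gamma$.
\end{theorem}

So circuit walks in a TU polyhedron can visit infinitely many points, even though no step follows a recession direction.

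\subsection{Limits of These Results}

The following examples restrict how the hypotheses of Theorems~\ref{thm:binary} and~\ref{thm:primal} can be weakened and how their conclusions can be strengthened.

\begin{theorem}\label{thm:limits}
The following transportation polytopes are normalized.
\begin{enumerate}[label=\alph*)]
\item Let $n\ge5$ be odd, $u=(n,n)$ and $v=(2,\dots,2)\in\Z^n$. The representation is connected and every inequality has width two. Only vertices are visited, and they form an exponentially small fraction of the integer boundary points.
\item Let $u=v=(2N,2N,1)$ with $N\ge1$. Some visited table cannot be reached from any vertex in fewer than $N$ steps.
\item Let $u=v=(4,4,7)$. Some visited table is not visited by any reversible circuit walk.
\end{enumerate}
\end{theorem}

The bound in b) is exponential in the encoding length. We do not determine the visited set of every TU polyhedron. It would be interesting to know whether membership in this set can be decided in polynomial time.

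\section{Proof of Theorem~\ref{thm:binary}}\label{sec:binary}

We use only circuits through the row of width one. This choice is suggested by Lehman's theorem that a connected matroid is determined by its circuits through one element \cite{lehman}. The additional task here is to keep all moves feasible.

Write $\sigma(w)$ for the support of $Bw$. A vector $a$ \emph{conforms} to $a'$ if $a_i\ne0$ implies $a_ia'_i>0$. We need two known facts.
\begin{enumerate}[label=(F\arabic*),leftmargin=*]
\item If $\binom AB$ is TU, then $Bg$ has entries in $\{0,\pm1\}$ for every circuit $g$ \cite[Lemma~2]{bv}.
\item Every vector of a linear subspace of $\R^k$ is a sum of support-minimal nonzero vectors of that subspace which conform to it \cite{rock}.
\end{enumerate}
By (F1), if a circuit $g$ is a feasible direction at an integer point $x$, then $x+g\in P$. By (F2), the circuits feasible at $x$ span $L$. Moreover, if $y\ne x$ is another integer point of $P$, there is a circuit $g$ such that $Bg$ conforms to $B(y-x)$. Replacing $x$ by $x+g\in P$ decreases $\|B(y-x)\|_1$. So any two integer points are joined by moves $x\mapsto x+g$ within $P$, although these moves need not be steps.

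\begin{proof}[of Theorem~\ref{thm:binary}]
Let $B_e$ have width one. Define a graph $\Gamma$ on the integer points of $P$ by joining two points if their difference is a circuit $g$ with $B_eg\ne0$. We call $g$ a \emph{direction} of this edge. Each edge crosses the full width of $B_e$, so it is a reversible step. We show that $\Gamma$ is connected.

Let $K$ be a component of $\Gamma$, and let $S$ be the union of $\sigma(g)$ over the directions $g$ of its edges. At each point of $K$ some feasible circuit has $B_eg\neq0$, so $e\in S$. We claim:
\begin{equation}\label{eq:claim}
\text{if a circuit $h$ is feasible at $x\in K$ and $\sigma(h)\cap S\ne\emptyset$, then $x+h\in K$.}
\end{equation}
Put $H=\sigma(h)$. We may assume $e\notin H$. Take a shortest path $x=x_0,\dots,x_r$ in $K$ such that $x_r$ has a neighbor $x_r+g$ with $\sigma(g)\cap H\neq\emptyset$. The rows in $H$ are constant along this path. Hence all points $x_i+h$ lie in $P$, and they form a path in $\Gamma$. It therefore suffices to show $x_r+h\in K$, and we may assume $x=x_r$.

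Let $\pi$ map $w\in\ker(A)$ to $(B_iw)_{i\notin H}$. Since $h$ is a circuit, the kernel of $\pi$ is $\R h$. By (F2), there is a $w\in\ker(A)$ with $B_ew=B_eg$ such that $\pi(w)$ conforms to $\pi(g)$ and is support-minimal in the image of $\pi$. After adding a multiple of $h$ to $w$, we may assume
\begin{equation}\label{eq:min}
\min_{i\in H}\ (B_iw)(B_ih)=0 .
\end{equation}

If $w+\lambda h$ vanishes on a row $i\in H$, then it is a circuit. To see this, let $w'\in\ker(A)$ with $\sigma(w')\subseteq\sigma(w+\lambda h)$. Then $\pi(w')=\mu\pi(w)$ for some $\mu$. So $w'-\mu(w+\lambda h)$ is a multiple of $h$ that vanishes on row $i$, and hence is zero. This proves support-minimality. The scaling is correct by (F1), since $B_e(w+\lambda h)=\pm1$.

In particular, $w$ is a circuit. By (F1) and \eqref{eq:min}, $B_iw\in\{0,B_ih\}$ for $i\in H$. Outside $H$, the vector $Bw$ conforms to $Bg$. As $g$ and $h$ are feasible at $x$, so is $w$, and $x+w\in K$. If $Bw$ vanished on all of $H$, then $\sigma(w)$ would be a proper subset of $\sigma(g)$, which is impossible. So $B_iw=B_ih$ for some $i\in H$, and $w-h$ is a circuit as well. Thus $x+w$ and $x+h$ are adjacent in $\Gamma$. This proves \eqref{eq:claim}.

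If $x$ and $x+h$ lie in $K$, then $h$ is a sum of directions of edges of $K$, so $\sigma(h)\subseteq S$. By \eqref{eq:claim}, each circuit $h$ feasible at $x\in K$ therefore satisfies $\sigma(h)\subseteq S$ or $\sigma(h)\cap S=\emptyset$. The circuits of the two kinds span subspaces $L_1\ne0$ and $L_2$ with $L=L_1\oplus L_2$. Connectedness gives $L_2=0$. So $K$ is closed under all feasible moves $x\mapsto x+h$, and it contains every integer point of $P$. \qed
\end{proof}

Below we apply the connectivity of $\Gamma$ to \emph{slices}, obtained by fixing some of the values $B_ix$ at integers. A slice is again described by a TU system, and its circuits are circuits of the original polyhedron. To check that a representation is connected, we use that a circuit contained in a decomposition $L_1\oplus L_2$ as above lies in one of the two summands, by support-minimality.

\section{Proof of Theorem~\ref{thm:primal}}\label{sec:primal}

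Throughout this section, $m,n\ge3$ and $P(u,v)$ is normalized. The circuits are the cycles of $K_{m,n}$ with alternating signs, and the vertices are the tables with acyclic support \cite{bdfm,bv}. The length of a step is the smallest entry that it decreases. Let $E_{ij}$ denote a unit matrix with its $1$ in cell $(i,j)$. For any margins, every table satisfies
\begin{equation}\label{eq:block}
\sum_{p\ne a,\ q\ne b}x_{pq}=T-u_a-v_b+x_{ab}.
\end{equation}
If $u_a+v_b\le T$ and $x_{ab}>0$, some term on the left is positive, so $x_{ab}$ can be decreased along a $4$-cycle. Hence nonnegative integer margins with $u_a+v_b\le T$ admit an integer table with $x_{ab}=0$.

A \emph{line} is a row or a column. For $t>0$, a \emph{$t$-pair} consists of an entry $0$ and an entry $t$ in a common line. We show that all integer tables with a $1$-pair are reachable from each other, that one of them is visited, and that each integer table with a zero is reachable from one of them. Statements about rows also apply to columns.

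\begin{lemma}\label{lem:line}
Let $x$ be an integer table with a $t$-pair in cells $(i,j),(i,l)$, in either order. Suppose that columns $j$ and $l$ each contain an entry of at least $t$. Let $Y$ be the set of tables $y\equiv x\pmod t$ that agree with $x$ in all other cells of row $i$. Let $u',v'$ be the margins of $z=\lfloor x/t\rfloor$.
\begin{enumerate}[label=\alph*)]
\item Both orders of the pair occur in $Y$, and all of $Y$ is reachable from $x$.
\item Let $v'_j\le v'_l$, and let $k$ minimize $u'_k$ over $k\neq i$. Then there are $y,y'\in Y$ with $y_{ij}=0$, $y'_{ij}=t$ and $y_{kj}=y'_{kj}<t$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $Q$ be the set of tables with margins $u',v'$ that agree with $z$ in row $i$ outside the pair. The map $w\mapsto x+t(w-z)$ is a bijection from the integer points of $Q$ to $Y$. On $Q$ we have $w_{ij}+w_{il}=1$. Since $v'_j,v'_l\ge1$, each value $w_{ij}\in[0,1]$ leaves nonnegative column sums for the other rows, and so is attained. Thus $w_{ij}\ge0$ has width one.

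Let $I$ be the set of rows $p\ne i$ with $u'_p>0$. Let $J\supseteq\{j,l\}$ be the set of columns whose remaining sum is positive when $w_{ij}=1/2$. Some point of $Q$ is positive on the pair and on all of $I\times J$, while all other cells are constant on $Q$. So the linear space parallel to $Q$ is spanned by the cycles of the graph consisting of $K_{I,J}$ and the two edges $ij,il$. If $|I|=1$, this space is a line. Otherwise the graph is $2$-connected, so any two edges lie on a common cycle. In both cases the representation of $Q$ is connected.

Hence the graph $\Gamma$ of $Q$ is connected. Each of its edges corresponds to a move of length $t$ along a circuit of $P(u,v)$ that takes one entry of the pair from $t$ to $0$. Such a move is a step, which proves a).

For b), let $T'$ be the sum of the entries of $z$ outside row $i$. Then $v'_j+v'_l-1\le T'$, so $v'_j\le\lceil T'/2\rceil$. Since $m\ge3$, also $u'_k\le\lfloor T'/2\rfloor$. Thus $u'_k+v'_j\le T'$. For either order of the pair, the remark after \eqref{eq:block} lets us fill the other rows with integers so that $w_{kj}=0$. \qed
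\end{proof}

For $t=1$, the hypothesis on the columns always holds, and part b) turns a pair in a row into a pair in a column.

\begin{lemma}\label{lem:unit}
Any two integer tables with a $1$-pair are reachable from each other.
\end{lemma}

\begin{proof}
Sort the rows and the columns by nondecreasing margins. For $t=1$, Lemma~\ref{lem:line} gives reachability in both directions. By part b), we may start with a pair in a row. One application of b) gives a pair in a column with one cell in row $1$. A second gives a pair in row $1$ with one cell in column $1$. A third gives a table $y$ with $y_{11}=1$ and $y_{21}=0$. A fourth shows that an integer table $w$ with $w_{11}=1$ and $w_{12}=0$ exists. Fix one such $w$.

For any $y$ as above, take the first column of $y$ and the first row of $w$. They agree in cell $(1,1)$ and leave nonnegative margins with equal sums, so they extend to an integer table. By Lemma~\ref{lem:line}\,a), this table and $y$ are reachable from each other, and so are this table and $w$. \qed
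\end{proof}

The next lemma plays the role of the Euclidean algorithm.

\begin{lemma}\label{lem:euclid}
Some visited table has a $1$-pair.
\end{lemma}

\begin{proof}
Visited tables are integral and have a zero, and all margins are positive. So there is a least $t$ such that a visited table $x$ has a $t$-pair. Let $X$ be the set of visited tables that have a $t$-pair and are congruent to $x$ modulo $t$. In a visited table, every positive entry in a line with a zero is at least $t$. Hence Lemma~\ref{lem:line} applies throughout $X$, and in its part b) we get $y_{kj}=y'_{kj}=0$. So a pair in a row can always be replaced by a pair in one of its two columns.

We also have the following property:
\begin{quote}
$(*)$ If $y\in X$ has a pair $y_{ij}=t$, $y_{il}=0$, then all positive entries of $y$ outside column $j$ are at least $t$.
\end{quote}
Indeed, suppose $0<y_{pq}<t$ with $q\ne j$. Then $p\ne i$ and $q\ne l$. The step along $E_{iq}+E_{pj}-E_{ij}-E_{pq}$ creates a $(t-y_{pq})$-pair, contrary to the choice of $t$.

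Suppose that some $x_{ab}$ is not divisible by $t$. The cell $(a,b)$ belongs to no $t$-pair of a table in $X$. If the line of a pair contains $(a,b)$, we replace the pair as above, and the new line avoids $(a,b)$. After transposing and exchanging the entries of the pair if necessary, we obtain $y\in X$ with a pair in a row $i\ne a$ whose entry $t$ is in a column $j\ne b$.

Among the tables congruent to $y$ with the same row $i$, choose $y'$ with $y'_{ab}$ minimal. Then $y'\in X$, and $y'_{ab}>t$ by $(*)$. Let $p\notin\{i,a\}$. For each $q\ne b$ we have $y'_{pq}<t$, since otherwise a $4$-cycle would lower $y'_{ab}$ by $t$. By $(*)$, $y'_{pq}=0$ for $q\notin\{j,b\}$. Such a $q$ exists because $n\ge3$. So row $p$ has a zero, which forces $y'_{pj}=0$ too. We have shown
\[
y'_{pq}=0\qquad\text{for all } p\notin\{i,a\},\ q\ne b .
\]

Since $m\ge3$, column $j\neq b$ of $y'$ contains a pair whose entry $t$ is in row $i\neq a$. We repeat the last paragraph with rows and columns exchanged. This gives $y''\in X$ with the same column $j$ as $y'$, with $y''_{ab}>t$, and with $y''_{pq}=0$ for all $p\ne a$ and $q\notin\{j,b\}$. For $y''$, the left side of \eqref{eq:block} equals $t$. The right side exceeds $t$ because $u_a+v_b\le T$, a contradiction.

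So $t$ divides all entries of $x$, and hence all margins. Thus $t=1$. \qed
\end{proof}

\begin{lemma}\label{lem:back}
Every integer table $y$ with a zero entry is reachable from an integer table with a $1$-pair.
\end{lemma}

\begin{proof}
Let $U$ be the set of integer tables with a zero entry from which $y$ is reachable. Suppose that some $x\in U$ has two zeros in a line, say $x_{11}=x_{12}=0$. Choose $p,q$ with $x_{p1}>0$ and $x_{1q}>0$. The table $x+E_{11}+E_{pq}-E_{1q}-E_{p1}$ has a $1$-pair, and a step of length one leads from it to $x$, as required.

Otherwise, let $t$ be least such that a table in $U$ has a $t$-pair, say $x_{11}=0$ and $x_{12}=t$. Among the tables in $U$ with these two entries, choose $x$ with $x_{21}$ minimal. In a table of $U$, all other entries in the line of a zero are at least $t$. So
\[
x'=x+t(E_{11}+E_{22}-E_{12}-E_{21})
\]
is a table. As $x'_{11}=t$, the move back to $x$ is a step, and $x'\in U$. Since $x'_{12}=0$, the same reasoning gives
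\[
x''=x'+t(E_{12}+E_{31}-E_{11}-E_{32})\in U .
\]
But $x''_{11}=0$, $x''_{12}=t$ and $x''_{21}<x_{21}$, a contradiction. \qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:primal}]
Visited tables have a zero entry and are integral by \cite[Theorem~3]{bv}. The converse follows from Lemmas~\ref{lem:unit}, \ref{lem:euclid} and~\ref{lem:back}. \qed
\end{proof}

\begin{proof}[of Corollary~\ref{cor:vcw}]
A cycle in the support of an integer table passes through two rows and two columns with margins at least $2$. So the stated condition makes every integer table a vertex.

Conversely, let $u_1,u_2,v_1,v_2\ge2$. Some integer table is positive on its upper left $2\times2$ block. If it has no zero, a step along $E_{22}+E_{33}-E_{23}-E_{32}$ creates one and keeps the block positive. The resulting table is visited by Theorem~\ref{thm:primal} and is not a vertex. \qed
\end{proof}

\section{Proof of Theorem~\ref{thm:dual}}\label{sec:dual}

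We identify points with their slack matrices. Then $D(c)$ consists of the nonnegative matrices obtained from $c$ by adding constants to rows and columns. The circuits correspond to the partitions of the nodes of $K_{m,n}$ into two connected parts \cite{bfh}. This gives two kinds of steps. One lowers a single line until it contains a zero. The other, the \emph{step on $I\times J$}, is given by nonempty proper subsets $I$ of the rows and $J$ of the columns. It subtracts the smallest entry on $I\times J$ from all cells of $I\times J$ and adds it to all cells of $I^c\times J^c$.

At a vertex, the zero cells form a connected spanning subgraph of $K_{m,n}$. Each positive entry is therefore an alternating sum of $c$ along a cycle, and so a multiple of $\gamma$. Steps preserve this divisibility, which proves that the condition in Theorem~\ref{thm:dual} is necessary. For sufficiency, we replace $c$ by the slack matrix of a vertex divided by $\gamma$. So we may assume $\gamma=1$ and, by symmetry, $m\ge3$.

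Two cells are \emph{skew} if they share no line. In this section, a \emph{$t$-pair} consists of entries $0$ and $t>0$ in skew cells. Its \emph{corners} are the other two cells of the $2\times2$ submatrix that it spans.

\begin{lemma}\label{lem:skew}
Let $s\in D(c)$ be integral with a $t$-pair. Every $s'\in D(c)$ with $s'\equiv s\pmod t$ that agrees with $s$ on the corners is reachable from $s$.
\end{lemma}

\begin{proof}
Say $s_{11}=0$ and $s_{22}=t$. Put $z=\lfloor s/t\rfloor$, and let $Q$ be the slice of $D(z)$ through $z$ in which the corners are fixed. The map $w\mapsto s+t(w-z)$ is a bijection from its integer points to the matrices $s'$ in question. On $Q$ we have $w_{11}+w_{22}=1$.

Let $g$ be the circuit for the step on $\{2\}\times\{2\}$. Since $z+g\in Q$, the inequality $w_{11}\ge0$ has width one. The linear space parallel to $Q$ is spanned by $g$ and the indicator matrices of the lines with index at least $3$. These are circuits whose supports all meet that of $g$, so the representation is connected. As in Lemma~\ref{lem:line}, each edge of the connected graph $\Gamma$ corresponds to a step of length $t$ in $D(c)$. \qed
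\end{proof}

\begin{lemma}\label{lem:dualunit}
Every integer point of $D(c)$ with a $1$-pair is visited.
\end{lemma}

\begin{proof}
A vertex has a positive entry since $\gamma\ne0$. This entry is skew to a zero, because the zero cells form a connected spanning graph. So there is a least $t$ such that a visited point has a $t$-pair, say in columns $1$ and $2$. Let $X$ be the set of $m\times2$ matrices that contain a $t$-pair and form these two columns of a visited point. The effect of a step on $I\times\{1\}$ or $I\times\{2\}$ on these columns does not depend on the other columns.

\smallskip\noindent\emph{Shifting rows.}
Let $y\in X$, say with $y_{i1}=0$ and $y_{k2}=t$, and let $r\notin\{i,k\}$. By Lemma~\ref{lem:skew}, we stay in $X$ if we shift row $r$ by a multiple of $t$ that keeps its two entries nonnegative. Here columns $3,\dots,n$ are raised as needed.

Shift the row so that its smaller entry $\varepsilon$ lies in $[0,t)$. If $\varepsilon>0$, the choice of $t$ gives $y_{r2}\ge t$, so $y_{r1}=\varepsilon$. The step on $\{k,r\}\times\{2\}$ then creates an $\varepsilon$-pair in cells $(k,2),(r,1)$, which is impossible. So any row outside a pair can be shifted to have smaller entry $0$, or smaller entry $t$.

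\smallskip\noindent\emph{Zero rows.}
Call row $i$ \emph{good} if it equals $(0,0)$ in some matrix of $X$. A good row exists: for $y$ as above, take the step on $\{i\}\times\{2\}$ if $y_{i2}>0$.

When row $i$ is $(0,0)$, every entry $t$ forms a pair with one of its zeros. Choose such a pair and shift all rows outside it to have smaller entry $t$. Since $m\ge3$, one of these rows provides a new pair, and we can shift the last row too. So $X$ contains the matrix $N_i$ in which row $i$ is $(0,0)$ and all other rows have smaller entry $t$.

Sort the rows by $\delta_i=c_{i1}-c_{i2}$. We show that if one of two consecutive rows is good, then so is the other, and their values of $\delta$ are congruent modulo $t$. Exchanging the two columns reverses the order. So we may name the two rows $i,k$ and choose a third row $r$ such that $\delta_i\le\delta_k\le\delta_r$. Put $\Delta=\delta_k-\delta_i$.

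Suppose $i$ is good. In $N_i$, use the pair $(i,1),(r,2)$ to shift row $k$ to $(\Delta,0)$. If $\Delta>0$, take the step on $\{k,r\}\times\{1\}$, which has length $\Delta$. This keeps the pair and makes row $k$ zero. So $k$ is good.

Suppose $k$ is good. In $N_k$, use the pair $(k,1),(r,2)$ to shift row $i$ to $(0,\Delta)$. Now $(i,1),(r,2)$ is a pair. While $y_{i2}>0$, raise row $k$ so that $y_{k2}=t$, and take the step on $\{i,k\}\times\{2\}$. This keeps the pair. If $0<y_{i2}<t$, the step creates a $(t-y_{i2})$-pair in cells $(i,1),(k,2)$, which is impossible. So each round lowers $y_{i2}$ by $t$. Hence $t$ divides $\Delta$, and $i$ is good.

Thus all rows are good, and $t$ divides all differences $\delta_k-\delta_i$. The matrices $N_i$ also show that any two rows contain a $t$-pair of some visited point. If $n\ge3$, the transposed argument shows the same for any two columns. So everything above applies to any two columns. Therefore $t$ divides $\gamma$, and $t=1$.

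\smallskip\noindent\emph{All $1$-pairs.}
Call an $m\times2$ matrix \emph{bad} if it contains a $1$-pair and forms the first two columns of an integer point of $D(c)$, but is not in $X$. By Lemma~\ref{lem:skew} and symmetry, it suffices to show that no matrix is bad. The same lemma shows that badness depends only on the cells of a pair and the entries in its corners.

A bad matrix has no zero row $i$. Otherwise, take a pair that meets row $i$ and shift a third row to have smaller entry $1$. The result agrees with $N_i$ on two rows that contain a pair, so it is not bad.

Let $y$ be bad. We may assume $y_{i1}=0$ and $y_{k2}=1$, and that a third row $r$ contains a zero. If $y_{r2}>0$, the step on $\{k,r\}\times\{2\}$ exchanges the entries of the pair and keeps the corners and $y_{r1}=0$. In this case we swap the names of the two columns and of $i$ and $k$. So there is a bad $y$ with
\[
y_{i1}=0,\qquad y_{k2}=1,\qquad y_{r2}=0 .
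\]
Choose one with $y_{r1}$ minimal. Then $y_{r1}>0$. Also $y_{k1}>0$, since otherwise the step on $\{k\}\times\{2\}$ gives a bad matrix with a zero row.

Form $y'$ by subtracting $1$ from $y_{k1}$ and adding $1$ to the second entry of every other row. The step on $\{k\}^c\times\{2\}$ leads from $y'$ to $y$, because $y'_{r2}=1$. So $y'$ is bad. Lowering its row $r$ by $1$ contradicts the choice of $y$. \qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:dual}]
Fix an integer point with a zero entry. Let $U$ be the set of integer points with a zero entry from which it is reachable. Suppose that some $s\in U$ has two skew zeros. Adding $1$ to the row of one of them gives a point with a $1$-pair. This point is visited by Lemma~\ref{lem:dualunit}, and a step leads from it to $s$, so we are done.

Otherwise, let $t$ be least such that a point of $U$ has a $t$-pair, say $s_{11}=0$ and $s_{22}=t$. Among the points of $U$ with these two entries, choose $s$ with $s_{31}$ minimal. In a point of $U$, every entry skew to a zero is at least $t$. So the step from $s$ on $\{2,3\}\times\{2\}$ has length $t$. It increases a zero entry, so it is reversible and stays in $U$. The same is then true of the step on $\{1,3\}\times\{1\}$. The two steps restore the pair and lower $s_{31}$ by $t$, a contradiction. \qed
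\end{proof}

\section{Proof of Theorem~\ref{thm:limits}}\label{sec:limits}

\begin{proof}[of Theorem~\ref{thm:limits}]
Normalization is immediate from the margins.

a) Every entry ranges over $[0,2]$, and the representation is connected because $K_{2,n}$ is $2$-connected. An integer table has an odd number of columns equal to $(1,1)^T$, and it is a vertex exactly when this number is one. A step changes two columns and leaves a zero in one of them. So it increases this number by at most one, and by parity not at all. Hence only vertices are visited, and there are at most $n2^{n-1}$ of them.

The number of integer tables is the middle coefficient of $(1+z+z^2)^n$. This is the largest coefficient, so it is at least $3^n/(2n+1)$. All but one of these tables have a zero entry.

b) Let $\varphi(x)$ be the smallest entry in the upper left $2\times2$ block of $x$. It vanishes at every vertex. A step that meets the third row or column has length at most one, so it increases $\varphi$ by at most one. Any other step takes place within the block and ends with $\varphi=0$. The table with rows $(N,N,0)$, $(N,N,0)$, $(0,0,1)$ is visited by Theorem~\ref{thm:primal} and has $\varphi=N$.

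c) Let $P=P(u,v)$, and let $P'$ have row and column sums $(4,4,8)$. Then $P=\{x-E_{33}:x\in P',\ x_{33}\ge1\}$. The only table of $P'$ with $x_{33}=0$ has entries in $\{0,4\}$. Hence
\[
Y=\{x-E_{33}:\ x\in P'\text{ is integral and its entries have gcd }2\}
\]
is contained in $P$. It contains no vertex, since $x$ and $x-E_{33}$ have the same support, and the vertices of $P'$ have entries divisible by $4$.

Consider a reversible step in $P$ from $x-E_{33}\in Y$ along a circuit $g$. By reversibility, $g$ increases a zero entry, which is also a zero of $x$. The step from $x$ along $g$ in $P'$ has even length $\alpha$ and ends in a table $x'$ with even entries, one of which is $\alpha$. The gcd of the entries of $x'$ thus divides all entries of $x=x'-\alpha g$, so it equals $2$. In particular $x'_{33}\ge2$, and the step in $P$ ends in $x'-E_{33}\in Y$.

So reversible steps never lead from $Y$ to a vertex. The table with rows $(0,2,2)$, $(2,0,2)$, $(2,2,3)$ lies in $Y$ and is visited by Theorem~\ref{thm:primal}. \qed
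\end{proof}

\end{document}
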